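# On the holes in the range set of quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ quadratic functions on $\mathbb R^n$, we ask whether their joint range can surround a region of values that it omits. Two functions never leave such a hole. We show that any larger number can, but only when the variables are few. If the quadratic parts have no common nontrivial zero, the largest possible $n$ is exactly $3$ for $m=3$, and it is $m^2-O(m)$ in general. Under the same assumption, no hole has a smooth boundary. Without it, the largest number of variables occurring in the quadratic parts is still of order $m^2$.

## 1. Introduction

Given quadratic functions $f_i(x)=x^TA_ix+2a_i^Tx+a_{i0}$, $i=1,\dots,m$, with real symmetric $n\times n$ matrices $A_i$, write $F=(f_1,\dots,f_m)$ and
$$\mathbf R(F)=\{F(x)\mid x\in\mathbb R^n\}\subset\mathbb R^m .$$
Values outside $\mathbf R(F)$ are called *omitted*. A *hole* is a bounded connected component of $\mathbb R^m\setminus\overline{\mathbf R(F)}$. This paper studies the problem

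$$\text{(P): For which } m \text{ and } n \text{ can } \mathbf R(F) \text{ have a hole?}$$

If $y$ lies in a hole, the system $F(x)=y$ is infeasible, yet every ray from $y$ meets the closure of the feasible right-hand sides. No linear aggregation of the equations, as in the $\mathcal S$-lemma, can detect such infeasibility.

Dines [7, 1941] proved that two quadratic forms have a convex range. Flores-Bazán and Opazo [9, 2016] characterized convexity for two non-homogeneous functions. Nguyen, Chu and Sheu [12] showed that convexity fails exactly when a level set of one function separates a level set of the other. Their work prompts (P), because it implies that every value omitted by two functions can escape to infinity along an omitted ray (Proposition 1). With three functions this is no longer so.

**Example 1.** Let $m\ge3$, $n=m-1$ and
$$F(x)=\big(x_1^2,\dots,x_n^2,(1-x_1-\dots-x_n)^2\big).$$
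For $m=3$ the range is an affine part of Steiner's Roman surface. A vector $y\ge0$ is attained exactly when $\sum\pm\sqrt{y_i}=1$ for some choice of signs. Put $s=\sum\sqrt{y_i}$ and
$$O=\{y\ge0\mid s>1,\ s-2\sqrt{y_j}<1\text{ for all }j\}.$$
This set is open and omitted, and its boundary is attained. It contains the point with all $\sqrt{y_i}=1/(m-1)$, and it is bounded since $(m-2)s<m$. Its components are therefore holes.

In this example the range is only a hypersurface. The real issue is how many variables a hole can survive. Let $F_H(x)=(x^TA_1x,\dots,x^TA_mx)$. We mostly assume the condition that Dines used for pairs:

$$\text{(D):}\qquad F_H(x)\ne0\quad\text{for all }x\neq0 .$$

Under (D), problem (P) is tied to the question of when a surjective homogeneous quadratic map must have a nontrivial zero. Table 1 lists the closest earlier work.

| Year | Authors | Result |
|---|---|---|
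| 1941 | Dines [7] | Two forms have a convex range. |
| 1964 | Calabi [6] | Two forms in at least three variables with no common nontrivial zero have a definite combination. |
| 1988, 2024 | Agrachev [1]; Blekherman and Dunbar [4] | Three forms with no common nontrivial zero are described by their spectral curve, when it is smooth. |
| 2005 | Larsen and Lindenstrauss [11] | A tuple of forms is surjective if every nonzero combination has enough eigenvalues of each sign. |
| 2011, 2016 | Arutyunov and Karamzin [2]; Arutyunov and Zhukovskiy [3] | Sufficient conditions for regular zeros, nontrivial zeros and stable surjectivity. |
| 2016 and later | Flores-Bazán and Opazo [9]; Nguyen, Chu and Sheu [12] | Convexity of the range of two functions is characterized. |

*Table 1. Earlier results related to (P).*

We have not found (P) itself in the literature. For $m\ge 3$, let $h(m)$ be the largest $n$ for which some $F$ satisfying (D) has a hole. Our main result is
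$$h(3)=3,\qquad m^2-11m+33\ \le\ h(m)\ \le\ m^2-2m-1, \tag{1}$$
where the upper bound holds for $m\ge4$ and the lower bound for $m\ge17$. In particular, $h(m)/m^2\to1$. No assumption is made on the signatures of the matrices.

The material is arranged as follows.

- Section 2 relates holes to separation, and gives three functions whose omitted set is bounded and non-empty.
- Section 3 proves the upper bounds in (1).
- Section 4 proves the lower bound.
- Section 5 treats maps without (D), and shows that under (D) holes are never smooth.

A homogeneous quadratic map $G$ is called *anisotropic* if $G(x)\neq0$ for $x\ne0$. Its symmetric bilinear map is denoted by $B$, so that $G(x)=B(x,x)$. We write $A_\lambda=\sum\lambda_iA_i$, and $DF(x)$ for the derivative. Homology and cohomology have coefficients in $\mathbb Z_2$. Standard facts on semialgebraic sets (triangulation, dimension, selection and generic smoothness) can be found in [5].

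## 2. Holes and Separation of Level Sets

The following notion is due to Nguyen and Sheu [13, 2019] when $X$ is a single level set or sublevel set.

**Definition 1.** The level set $\{g=0\}$ *separates* a set $X$ if $g$ has no zero on $X$ and takes both signs on $X$.

We begin with three remarks.

(a) An omitted value $y$ is the endpoint of an omitted ray if and only if, for some invertible matrix $T$, the functions $(g_1,\dots,g_m)=T(F-y)$ satisfy
$$g_1(x)=\dots=g_{m-1}(x)=0\ \Longrightarrow\ g_m(x)>0. \tag{2}$$
Otherwise $\{g_m=0\}$ separates $\{g_1=\dots=g_{m-1}=0\}$ for *every* $T$.

(b) Under (D), $|F(x)|\to\infty$ as $|x|\to\infty$, so $\mathbf R(F)$ is closed. A point on an omitted ray then lies in no hole.

(c) For generic coefficients, (D) is the only case of interest. Indeed, by Sard's theorem, $DF_H(v)$ is then surjective at every nontrivial zero $v$ of $F_H$. If there is such a zero, the map $\xi\mapsto (F(sv+\xi)-y)/s$ tends to a surjective affine map as $s\to\infty$. The implicit function theorem then shows that every $y$ is attained.

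**Proposition 1.** *If $m\le2$, every omitted value is the endpoint of an omitted ray, and there is no hole.*

*Proof.* This is clear if the range is convex. Otherwise $m=2$, and [12, Corollary 1] shows that $A_1,A_2$ are linearly dependent. After a linear change of the target, $f_1$ is affine. Its level sets are connected or empty, so every vertical line meets $\mathbf R(F)$ in an interval, possibly empty. This gives the ray.

If an open disc is omitted, semialgebraicity gives an open interval of vertical lines through the disc on which the same direction is omitted. The disc therefore meets an omitted open half-strip, and lies in no hole. ∎

**Example 2.** Define three functions of $(z,s)\in\mathbb C\times\mathbb R=\mathbb R^3$ by
$$f_1+\mathrm i f_2=z(s+\mathrm i)+\tfrac12\bar z^2,\qquad f_3=|z|^2-s^2 .$$
If $F_H=0$, then $|s|=|z|$ and $|zs|=\frac12|z|^2$, so (D) holds. If $f_3=1$, then $|z(s+\mathrm i)|=|z|^2>\frac12|z|^2$. Hence $(0,0,1)$ is omitted.

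Now let $(Y,c)\in\mathbb C\times\mathbb R$ be any omitted value. For $s\ge0$ with $s^2+c>0$, put $\rho=\sqrt{s^2+c}$. Substituting $z=\rho\zeta$ shows that
$$\rho(s+\mathrm i)\zeta^3-Y\zeta^2+\tfrac12\rho^2$$
has no root with $|\zeta|=1$. All three roots lie in the unit disc for large $s$, and hence, by continuity, for all admissible $s$. Their sum and product give
$$|Y|<3\rho|s+\mathrm i|,\qquad \rho<2|s+\mathrm i|.$$
If $c\le0$, letting $\rho\to0$ gives $Y=0$. But $(0,c)=F(0,\sqrt{-c})$ is attained. So $c>0$, and $s=0$ gives $c<4$ and $|Y|<6$. Thus the range is all of $\mathbb R^3$ except for a non-empty bounded open set.

## 3. Excluding Holes of $\mathbf R(F)$ by Linking of Level Sets

**Theorem 3.1.** *Let $F$ satisfy (D). Suppose that $m=3$ and $n\ge4$, or that $m\ge4$ and $n\ge m(m-2)$. Then $F(x)=y$ is unsolvable if and only if (2) holds for some invertible $T$. In particular, $\mathbf R(F)$ has no hole.*

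For a compact semialgebraic set $X=-X\subset\mathbb R^N\setminus\{0\}$, let $\gamma\in H^1(X/\pm)$ be the class of the double cover. Let $\operatorname{ind}X$ be the largest $j$ with $\gamma^j\ne0$. By the Borsuk–Ulam theorem, a continuous odd map $X\to\mathbb R^q\setminus\{0\}$ forces $\operatorname{ind}X\le q-1$. We need the following special case of a known result.

**Lemma 3.2** (Yang [14, 1955]; see [10, Lemma 2.4]). *If $N>mj$, every even continuous semialgebraic map $S^{N-1}\to S^{m-1}$ has a fibre of index at least $j$.*

In the next two lemmas, $G:\mathbb R^N\to\mathbb R^m$ is anisotropic and $d\neq0$. Put
$$U_+=\{x\mid G(x)\notin\mathbb R_{\le0}\,d\},\qquad U_-=\{x\mid G(x)\notin\mathbb R_{\ge0}\,d\}.$$
These open sets have union $\mathbb R^N\setminus\{0\}$ and intersection $\{x\mid G(x)\notin\mathbb Rd\}$.

**Lemma 3.3.** *Let $G(w)=d$.*

*(a) If $G(v)=-d$, then $B(v,w)\notin\mathbb Rd$.*

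*(b) If $G(w')=d$ or $B(w,w')=0$, then $\operatorname{span}(w,w')\setminus\{0\}\subset U_+$.*

*Proof.* (a) Otherwise $G(v+\tau w)=(\tau^2+\kappa\tau-1)d$ for some $\kappa$, and this vanishes at a real $\tau$. Since $v$ is not a multiple of $w$, this contradicts anisotropy.

(b) Otherwise, after scaling, some $v=\alpha w+\beta w'$ has $G(v)=-d$. If $G(w')=d$, the identity $-d=(\alpha^2+\beta^2)d+2\alpha\beta B(w,w')$ forces $B(w,w')\in\mathbb Rd$. Under either hypothesis we obtain $B(v,w)\in\mathbb Rd$, contrary to (a). ∎

When $-d$ is attained, part (a) already gives $\operatorname{ind}\{G=d\}\le m-2$. We now exclude equality. A cycle realizing it would be linked with the cone over $\{G=-d\}$, whereas part (b) allows it to be contracted away from that cone.

**Lemma 3.4.** *Let $m\ge3$ and $N\ge2m-1$. If $G$ attains $d$ and $-d$, then $\operatorname{ind}\{G=d\}\le m-3$.*

*Proof.* Put $X=\{G=d\}$, which is compact, and suppose $\gamma^{m-2}\ne0$. In a semialgebraic triangulation of $X/\pm$, take an $(m-2)$-cycle on which $\gamma^{m-2}$ is nonzero. Let $\Sigma$ be its full preimage in $X$. We use the same letter for the support.

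Every continuous odd map $\Sigma\to\mathbb R^{m-1}\setminus\{0\}$ sends $\Sigma$ to the nonzero class in $H_{m-2}$. Indeed, the induced map $\Sigma/\pm\to\mathbb{RP}^{m-2}$ pulls the generator of $H^1$ back to $\gamma$. It therefore has odd degree, and so does its lift to the double covers.

[*$\Sigma$ does not bound in $U_+$.*] Fix $v$ with $G(v)=-d$. For $w\in\Sigma$ and $\alpha,\beta>0$, Lemma 3.3(a) gives
$$G(\alpha v+\beta w)\equiv2\alpha\beta B(v,w)\not\equiv0\pmod{\mathbb Rd}.$$
Thus $v+\Sigma$ is a cycle in $U_+\cap U_-$. It is nonzero in homology there, because $G$ modulo $\mathbb Rd$ restricts on it to the odd map $w\mapsto2B(v,w)$.

Since $H_{m-1}(\mathbb R^N\setminus\{0\})=0$, the Mayer–Vietoris sequence shows that $v+\Sigma$ is nonzero in $U_+$ or in $U_-$. In $U_-$, the cycles $v+\beta\Sigma$ shrink it to the point $v$. So it is nonzero in $U_+$, where the cycles $\alpha v+\Sigma$ deform it to $\Sigma$.

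[*$\Sigma$ bounds in $U_+$.*] Choose $w_0\in\Sigma$ near which $\Sigma$ is a smooth $(m-2)$-manifold. Its tangent space $T_0$ lies in $K=\ker B(w_0,\cdot)$. Since $\dim K\ge N-m\ge m-1$, there is $\xi\in K\setminus T_0$.

Call a two-dimensional subspace *good* if its nonzero points lie in $U_+$. Good planes form an open subset of the Grassmannian. We claim that, for small $\varepsilon>0$, the vector $w_0+\varepsilon\xi$ spans a good plane with every $w\in\Sigma$.

It suffices to take any $\varepsilon_j\downarrow0$ and $w_j\to w$ in $\Sigma$, and to show that a subsequence of
$$\Pi_j=\operatorname{span}(w_0+\varepsilon_j\xi,\,w_j)$$
consists of planes converging to a good plane.

- If $w\ne\pm w_0$, then $w,w_0$ are independent, and $\Pi_j\to\operatorname{span}(w_0,w)$. This plane is good by Lemma 3.3(b).
- If $w=\pm w_0$, symmetry lets us assume $w=w_0$. Put $\eta_j=w_j-w_0$, so that $\operatorname{dist}(\eta_j,T_0)=o(|\eta_j|)$. As $\xi\notin T_0$, there is $c>0$ with $|\varepsilon_j\xi-\eta_j|\ge c(\varepsilon_j+|\eta_j|)$ for large $j$. Along a subsequence, the normalizations of $\varepsilon_j\xi-\eta_j\in\Pi_j$ therefore converge to a unit vector $\zeta\in T_0+\mathbb R\xi\subset K$. Since $w_0\notin K$, we get $\Pi_j\to\operatorname{span}(w_0,\zeta)$. This plane is also good by Lemma 3.3(b).

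The claim follows. The segments from $w_0+\varepsilon\xi$ to the points of $\Sigma$ now contract $\Sigma$ inside $U_+$, a contradiction. ∎

**Proposition 2.** *If $m\ge3$ and $G:\mathbb R^N\to\mathbb R^m$ is anisotropic and surjective, then*
$$N\le\max\{2m-2,\ m(m-2)\}.$$

*Proof.* Suppose $N$ is larger. Lemma 3.2, applied to $G/|G|$ with $j=m-2$, gives a fibre of index at least $m-2$ over some unit vector $d$. Radial scaling identifies this fibre with $\{G=d\}$, contradicting Lemma 3.4. ∎

For $m=3$ and a smooth spectral curve, this statement is close to the results of [1, 4].

*Proof of Theorem 3.1.* Condition (2) clearly implies unsolvability. Conversely, let $y$ be omitted. The homogenization
$$G(x,t)=t^2\big(F(x/t)-y\big),\qquad G(x,0)=F_H(x),$$
is anisotropic on $\mathbb R^{n+1}$ by (D). By Proposition 2 it omits some $d\neq0$, and hence all positive multiples of $d$. Setting $t=1$ shows that $F$ omits $y+\mathbb R_{\ge0}d$. Remarks (a) and (b) finish the proof. ∎

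Together with Example 2, this proves $h(3)=3$ and the upper bound in (1).

## 4. Constructing Holes in $m^2-O(m)$ Variables

**Theorem 4.1.** *Let $m\ge17$ and $9m-29\le n\le m^2-11m+33$. There is $F:\mathbb R^n\to\mathbb R^m$ satisfying (D) whose omitted set is non-empty and bounded.*

We first reduce the task to a homogeneous one.

**Lemma 4.2.** *Let $G:\mathbb R^N\to\mathbb R^m$ be anisotropic, and suppose $G(V)=\mathbb R^m$ for a subspace $V$ of dimension $\nu$. If $2\nu+m-1\le n<N$, there is $F:\mathbb R^n\to\mathbb R^m$ satisfying (D) whose omitted set is non-empty and bounded.*

*Proof.* Choose a subspace $V\oplus V'\oplus\mathbb Re$ with $\dim V'=n-\nu\ge\nu+m-1$. Consider bilinear maps $\Theta:V\times V'\to\mathbb R^m$. For fixed nonzero $\lambda\in\mathbb R^m$ and $v\in V$, the condition $\lambda^T\Theta(v,\cdot)=0$ has codimension $\dim V'$. Up to scaling, the pairs $(\lambda,v)$ depend on only $m+\nu-2$ parameters. So, for a dense set of $\Theta$, the map $\Theta(v,\cdot)$ is surjective for all $v\ne0$.

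Choose a small bilinear $\beta$ such that $2B|_{V\times V'}+\beta$ has this property, and such that
$$G'(v+v'+te)=G(v+v'+te)+\beta(v,v')$$
is still anisotropic. Define $F(x)=G'(x+e)$ on $V\oplus V'$. It satisfies (D) and omits $0$.

Every unit vector $y$ equals $G'(v)$ for some $v\in V\setminus\{0\}$, and the derivative at $v$ along $V'$ is surjective. The implicit function theorem and compactness of the unit sphere give $t_0>0$ such that $G'(x+te)=y$ is solvable in $V\oplus V'$ for all unit $y$ and all $0<t\le t_0$. Then $F(x/t)=y/t^2$. Thus $F$ attains every vector of norm at least $t_0^{-2}$. ∎

The map $G$ will have about $m$ blocks $w_i$ of slack variables, each of dimension about $m$. A scalar $u_i$ produces negative values in coordinate $i$. A large cross term $u_iw_i$ prevents the slack $|w_i|^2$ from cancelling them to form a zero. Three further coordinates allow essentially only one $u_i$ to be active at a zero.

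Put $r=m-5\ge12$. Let $e_1,\dots,e_{r+2}$ be the standard basis of $\mathbb R^{r+2}$, and set $e_{r+3}=e_1$ and $\mathbf 1=e_1+\dots+e_r$. Let $Z\subset\mathbb R^{r+2}$ consist of the vectors with coordinate sum zero. We use four ingredients.

**The blocks.** For $1\le i\le r$, let $W_i\subset Z$ consist of the vectors vanishing in coordinates $i,i+1,i+2$. For $W_1$, require also that coordinates $r+1,r+2$ vanish. Then $\dim W_1=r-4$, and $\dim W_i=r-2$ for $i>1$. Choose a three-dimensional subspace $V_i\subset W_i$ whose vectors vanish in coordinates $r+1,r+2$. Choose a linear map $L_i:W_i\to\mathbb R^3$ that is an isometry on $V_i$.

**A Hopf map.** For $p,\sigma\in\mathbb C$, put $a=2p$, $b=p+\sigma$ and
$$H(p,\sigma)=(2ab,\ |a|^2-|b|^2)\in\mathbb C\times\mathbb R=\mathbb R^3 .$$
This map is surjective, with $|H|=|a|^2+|b|^2$ and $H(p,0)=(4p^2,3|p|^2)$. Rotating $a,b$ by opposite angles preserves $H$, so we may arrange that $|\sigma|=|b-a/2|=|b|+|a|/2$. Hence
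$$\text{every }y\in\mathbb R^3\text{ equals }H(p,\sigma)\text{ with }|\sigma|^2\ge|y|/4. \tag{3}$$
Fix unit complex numbers $p_1,\dots,p_r$ with distinct squares.

**A product without zero divisors.** For $\sigma\in\mathbb C$ and $u\in\mathbb R^r$, put
$$S(\sigma,u)=\sum_{i=1}^r u_i\big[(\operatorname{Re}\sigma)(e_{i+1}-e_{i+2})+(\operatorname{Im}\sigma)(e_{i+2}-e_{i+3})\big]\in Z .$$
In the basis $e_{j+1}-e_{j+2}$, $1\le j\le r+1$, of $Z$, this is multiplication of real polynomials. So, for some $c_0>0$,
$$|S(\sigma,u)|\ge c_0|\sigma||u| . \tag{4}$$

**A complex square.** For $\omega\in\mathbb C$, put
$$\Omega(\omega)=2|\omega|^2e_1+\operatorname{Re}(\omega^2)e_{r+1}+\operatorname{Im}(\omega^2)e_{r+2}.$$
Its coordinate sum is at least $|\omega|^2/2$.

The variables are $p,\sigma,\omega\in\mathbb C$, $u\in\mathbb R^r$ and $w_i\in W_i$. Given positive parameters $M,\delta,M'$, set $C=4M/\delta$. Define $G=(P,\Phi)$, with values in $\mathbb R^3\times\mathbb R^{r+2}=\mathbb R^m$, by
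$$
\begin{aligned}
P&=H(p,\sigma)-\sum_i u_i^2H(p_i,0)+\delta\sum_i u_iL_iw_i,\\
\Phi&=\sum_i|w_i|^2e_i+\sum_iu_i^2(e_i-2\cdot\mathbf 1)+\Omega(\omega)+M\sum_iu_iw_i-C|\sigma|^2\mathbf 1+M'S(\sigma,u).
\end{aligned}
$$
Let $V$ be the subspace on which $w_i\in V_i$ for all $i$. The total number of real variables and the dimension of $V$ are
$$N=r^2-r+4,\qquad \nu=4r+6. \tag{5}$$

**Lemma 4.3.** *For all choices of the parameters, $G(V)=\mathbb R^m$.*

*Proof.* Given $(y,y')\in\mathbb R^3\times\mathbb R^{r+2}$, choose $\omega$ with $\omega^2=y'_{r+1}+\mathrm i\,y'_{r+2}$. Then $y'-\Omega(\omega)=\sum_{j\le r}c_je_j$. Let $c_i$ be the smallest of these coefficients, and put $\mu=-c_i$.

Suppose $\mu\le C|y|/4$. Take $u=0$ and $(p,\sigma)$ as in (3). Choose $w_j\in V_j$ with $|w_j|^2=c_j+C|\sigma|^2\ge0$. Then $G=(y,y')$.

Suppose $\mu>C|y|/4$. Take $q\in V_i$ with $\delta L_iq=y$, so that $M|q|=C|y|/4<\mu$. Choose $\tau>0$ with $\tau^2-|q|^2/\tau^2=\mu$. Then $\tau^2\ge\mu$. Set
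$$\sigma=0,\qquad p=\tau p_i,\qquad u_i=\tau,\qquad w_i=q/\tau .$$
For $j\ne i$, set $u_j=0$ and choose $w_j\in V_j$ with
$$|w_j|^2=c_j+2\tau^2-Mq_j\ge0 .$$
Since $q$ vanishes in coordinates $i,r+1,r+2$, substitution gives $G=(y,y')$. ∎

**Lemma 4.4.** *The parameters can be chosen so that $G$ is anisotropic.*

*Proof.* We choose $M$, $\delta$ and $M'$ in this order. Consider first the following system in the unknowns $p,u,\omega,w$ and $s\in\mathbb C$:
$$
\begin{gathered}
|u|=1,\qquad H(p,0)-\sum u_i^2H(p_i,0)+\delta\sum u_iL_iw_i=0,\\
\sum|w_i|^2e_i+\sum u_i^2(e_i-2\cdot\mathbf 1)+\Omega(\omega)+M\sum u_iw_i+S(s,u)=0 .
\end{gathered}\tag{6}
$$
Summing the coordinates of the last equation gives
$$\sum|w_i|^2+|\omega|^2/2\le2r-1. \tag{7}$$

**Step 1: for large $M$, system (6) with $\delta=0$ has no solution.** Its second equation reads
$$p^2=\sum u_i^2p_i^2,\qquad |p|^2=\sum u_i^2 .$$
Equality holds in the triangle inequality, and the $p_i^2$ are distinct. So exactly one $u_i$ is nonzero. Changing the signs of all unknowns if necessary, assume $u_i=1$.

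For this $u$, the vectors $S(s,u)$ lie in $Z$ and are supported in coordinates $i+1,i+2,i+3$, read cyclically. They form a subspace meeting $W_i$ only at $0$. By (6) and (7), $Mw_i+S(s,u)$ is bounded independently of $M$. Hence $|w_i|\le c_1/M$, where $c_1$ depends only on $r$.

If $i>1$, coordinate $i$ of the last equation in (6) says $|w_i|^2=1$. If $i=1$, coordinates $r+1,r+2$ give $\omega=0$, and coordinate $1$ then says $|w_1|^2=1$. Both are impossible when $M>c_1$. Fix such an $M$.

**Step 2: for small $\delta>0$, system (6) has no solution.** For $0\le\delta\le1$, the solutions are uniformly bounded. Indeed, (7) bounds $w$ and $\omega$, the second equation bounds $p$, and the last equation together with (4) bounds $s$. Solutions with $\delta\to0$ would have a limit point, contradicting Step 1. Fix such a $\delta$. This also fixes $C$.

**Step 3: for large $M'$, the map $G$ is anisotropic.** Otherwise take zeros of norm one along a sequence $M'\to\infty$, and pass to a limit. The limit satisfies $S(\sigma,u)=0$ and $P=0$. The coordinate sum of $\Phi$ does not involve $M'$, so it also satisfies
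$$\sum|w_i|^2+|\omega|^2/2\le(2r-1)|u|^2+rC|\sigma|^2 .$$

If $u=0$ at the limit, then $P=0$ gives $p=\sigma=0$. The inequality gives $w=0$ and $\omega=0$, contradicting the normalization.

Hence $u\ne0$ at the limit, and $\sigma=0$ there by (4). Along the sequence, $\Phi=0$ and (4) show that $M'\sigma$ is bounded. Let $s$ be one of its limit points. Dividing $s$ and the limiting variables by $|u|$ gives a solution of (6), contradicting Step 2. ∎

*Proof of Theorem 4.1.* Lemmas 4.3 and 4.4 verify the hypotheses of Lemma 4.2. By (5), $2\nu+m-1=9m-29$ and $N-1=m^2-11m+33$. ∎

By remark (b), the components of the omitted set are holes. This completes the proof of (1).

## 5. Implications

Proposition 2 and Lemmas 4.3 and 4.4 also determine the homogeneous threshold asymptotically.

**Corollary 1.** *For $m\ge17$, the largest $N$ for which there is a surjective homogeneous quadratic map $\mathbb R^N\to\mathbb R^m$ with no nontrivial zero satisfies $m^2-11m+34\le N\le m^2-2m$.*

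Next we drop (D). One must then discount the variables absent from the quadratic parts. With this adjustment, the order $m^2$ is unchanged.

**Theorem 5.1.** *If $F$ is any quadratic map whose range has a hole, then*
$$n-\dim\bigcap_i\ker A_i\le3m(m-1).$$

*Proof.* Translate the target so that $0$ lies in the hole and $|F|\ge\rho>0$. Given a unit vector $d$, there are $s>0$ and $x$ with $|F(x)+sd|<\rho$. We claim that
$$F_H(w)=d\ \Longrightarrow\ DF(x)w\notin\mathbb RF(x).$$
Suppose $DF(x)w=\kappa F(x)$. Replacing $w$ by $-w$ if necessary, assume $\kappa\le0$. Let $\tau>0$ solve $\tau^2=(1+\kappa\tau)s$. Then $0<1+\kappa\tau\le1$, and
$$F(x+\tau w)=(1+\kappa\tau)(F(x)+sd)$$
has norm less than $\rho$. This contradiction proves the claim.

Let $E$ be a subspace on which some $A_\lambda$ is definite. By the claim, each set $E\cap\{F_H=d\}$ has an odd map to $\mathbb R^{m-1}\setminus\{0\}$, so its index is at most $m-2$. Lemma 3.2 gives $\dim E\le m(m-1)$. Consequently every $A_\lambda$ has rank at most $2m(m-1)$.

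We use twice the standard fact that if $J_0$ has maximal rank in a family $J_0+tJ_1$ of linear maps, then $J_1(\ker J_0)\subset\operatorname{im}J_0$. First, let $U$ be the kernel of an $A_\lambda$ of maximal rank. Then $F_H=0$ on $U$, and $n-\dim U\le 2m(m-1)$. With $E_x=DF(x)U$, we have $F(x)+E_x\subset\mathbf R(F)$, so $\dim E_x\le m-1$.

Consider the dense set of $x$ where $\dim E_x$ is maximal. A nonzero vector common to all these $E_x$ would make $\overline{\mathbf R(F)}$ invariant under translation along a line, which excludes holes. Hence at most $m$ such points $x_j$ suffice to give $\bigcap_j E_{x_j}=\{0\}$.

Suppose $u\in U$ satisfies $DF(x_j)u=0$ for all $j$. Applying the rank fact to $DF(x_j+t\xi)|_U$ gives $(\xi^TA_iu)_{i=1}^m\in E_{x_j}$ for all $\xi$ and $j$. Thus $u\in\bigcap_i\ker A_i$. This intersection therefore has codimension at most $m(m-1)$ in $U$, and the bound follows. ∎

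Fernando and Ueno [8, Proposition 7.1] showed that the complement of an open ball is a polynomial image of Euclidean space. Quadratic maps satisfying (D) cannot produce any such smooth hole.

**Theorem 5.2.** *Under (D), the boundary of a hole is never a $C^1$ hypersurface.*

*Proof.* Suppose that $\mathcal H$ is a hole with $C^1$ boundary. Then $m\ge3$ and $\partial\mathcal H\subset\mathbf R(F)$.

The support function of $\overline{\mathcal H}$ is convex and semialgebraic. On a dense open set of unit vectors $\lambda$ it is smooth, and its gradient $y(\lambda)$ maximizes $\lambda^Ty$ on $\overline{\mathcal H}$. Shrinking this set, we have a smooth selection $x(\lambda)$ with $F(x(\lambda))=y(\lambda)$.

As $\lambda$ is normal to $\partial\mathcal H$ at $y(\lambda)$, the map $\lambda\mapsto y(\lambda)$ is at most two-to-one. So it is an immersion on a dense open set. There, by convexity, its derivative $y'$ is positive definite on $\lambda^\perp$. Fix $\lambda$ such that both $\pm\lambda$ lie in this set, and write $x=x(\lambda)$, $y=y(\lambda)$.

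The image of $DF(x)$ contains $\lambda^\perp$. It is not all of $\mathbb R^m$, since $y\in\partial\mathcal H$. The same holds at nearby points, so $\lambda^TDF(x(\lambda))=0$ identically near $\lambda$. Differentiating in a direction $0\neq\mu\perp\lambda$ and evaluating at $x'\mu$ gives
$$2(x'\mu)^TA_\lambda(x'\mu)=-\mu^Ty'\mu<0 .$$
Thus $A_\lambda$ is negative definite on the $(m-1)$-dimensional space $E=x'(\lambda^\perp)$, and $DF(x)$ maps $E$ isomorphically onto $\lambda^\perp$.

The same argument at $-\lambda$ shows that $A_\lambda$ has at least $m-1$ positive eigenvalues. Choose an $(m-1)$-dimensional space $E'$, $A_\lambda$-orthogonal to $E$, on which $A_\lambda$ is positive definite.

For small $\varepsilon>0$ we have $y-\varepsilon\lambda\in\mathcal H$. Therefore
$$G(\xi,t)=F_H(\xi)+t\,DF(x)\xi+\varepsilon t^2\lambda$$
is anisotropic, and $\lambda^TG=\xi^TA_\lambda\xi+\varepsilon t^2$. Let $\Gamma\subset E$ and $\Gamma'\subset E'\oplus\mathbb R$ be the ellipsoids on which this form equals $-1$ and $1$, respectively. Evaluating $G$ on sums gives a map
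$$(\Gamma\times\Gamma')/\pm\ \longrightarrow\ \lambda^\perp\setminus\{0\}.$$
On $\Gamma\times\{(0,\varepsilon^{-1/2})\}$ it equals $F_H(\xi)+\lambda+\varepsilon^{-1/2}DF(x)\xi$, which has odd degree for small $\varepsilon$.

The domain is the sphere bundle of the sum of $m-1$ tautological line bundles over $\Gamma'/\pm=\mathbb{RP}^{m-1}$. We have found a class in its $H^{m-2}$ that restricts nontrivially to a fibre. By the Gysin sequence, the top Stiefel–Whitney class $\gamma^{m-1}$ vanishes. But $\gamma^{m-1}\neq0$ on $\mathbb{RP}^{m-1}$, a contradiction. ∎

## 6. Conclusion

For two quadratic functions, separation of level sets can destroy convexity but cannot trap an omitted value. From three functions on, a value can be trapped in every direction, and the number of variables limits when this happens. Under (D), the limit is $3$ for three functions and $m^2-O(m)$ for $m$ functions. Above the bound of Theorem 3.1, every infeasible system admits the sign condition (2).

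We have not determined $h(m)$ exactly for $m\ge4$. We also do not know whether the factor $3$ in Theorem 5.1 can be lowered to $1$.
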